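\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\TT}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mf}{\mathfrak}
\newcommand{\pto}{\stackrel{\PP}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\tand}{\widetilde \land}
\newcommand{\hx}{\widehat{\mathbf x}}
\newcommand{\bx}{\overline{\mathbf x}}
\allowdisplaybreaks

\title{\textbf{Small dispersion asymptotics for triple increments of an SPDE:
a short proof using the heat kernel}}
\author{Claude}
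\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tonaki, Kaino and Uchida obtained a convergence rate for minimum contrast
estimators based on triple increments of a linear parabolic stochastic partial
differential equation (SPDE) on the unit square with a small noise.
We give a short, self-contained proof of their theorem.
An operator norm bound, derived from the heat kernel of an interval, replaces
the analysis of the individual covariances.
The argument yields a mean square error bound with a smaller contribution from
the initial value.
We then recover their limit theorem for the reaction parameter, under weaker
balance conditions, from an explicit least squares formula.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Gaussian quadratic forms, heat kernel, minimum contrast estimation,
parabolic stochastic partial differential equations, small noise,
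triple increments.
\end{abstract}

\section{Introduction}\label{sec1}

When a parabolic stochastic partial differential equation (SPDE) is observed on
a fine grid, its diffusive and advective coefficients can be recovered from the
squared increments of the solution.
If the noise is small, the decay of the initial value reveals the reaction
coefficient as well.

The model in this paper is
\begin{equation}\label{spde}
\dd X_t(y,z)
=\bigl\{\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr\}
X_t(y,z)\,\dd t+\epsilon\,\dd W_t^Q(y,z)
\end{equation}
for $t\in[0,1]$ and $(y,z)\in D=(0,1)^2$, with zero boundary values and a
non-random $X_0\in L^2(D)$.
The coefficients $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)\in\mathbb R^3\times(0,\infty)$
are to be estimated, the noise level $\epsilon\in(0,1)$ is known, and $W^Q$ is
the $Q$-Wiener process specified in Section \ref{sec2}.

For statistical inference for SPDEs, see the survey by Cialenco \cite{Cialenco}.
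Estimators based on temporal increments were studied by
Bibinger and Trabs \cite{BT}, Chong \cite{Chong}, Cialenco and Huang \cite{CH}
and Bossert \cite{Bossert}, and for SPDE \eqref{spde} by Tonaki et al.\,\cite{TKUa}.
Hildebrandt and Trabs \cite{HT} used increments in both time and space in one
space dimension, and Tonaki et al.\,\cite{TKUb} introduced the two-dimensional
counterpart, the triple increments.

Tonaki et al.\,\cite{TKU} applied triple increments to SPDE \eqref{spde}.
They proved a convergence rate for estimators of $(\theta_1,\eta_1,\theta_2)$
and deduced a limit theorem for an estimator of $\theta_0$.
Their proof of the rate bounds the covariance of every pair of increments.
This requires Riemann sum approximations and estimates for differences, up to
the fourth order, of double cosine series, partly imported from \cite{TKUb}.
It then treats the contrast function, its gradient and its Hessian in turn.
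The recent extension \cite{TKUc} to an unknown damping parameter builds on those
results, and we know of no other proof.

Our aim is to prove the two theorems of \cite{TKU} by a shorter route.
The proof of the rate has three steps.
First, the covariance matrix and the mean of all the triple increments are both
dominated by matrices $\Phi_\beta$ indexed by the spatial grid alone.
Second, $\Phi_\beta$ is an integral of Kronecker products of one-dimensional
heat kernel matrices, so that one elementary integral, \eqref{key} below,
controls its norm and the error in its diagonal.
Third, comparing the contrast at the estimator with the contrast at the true
value gives the rate directly.
No decay of correlations, Riemann sum approximation or preliminary consistency
proof is needed.

The tools themselves are not new.
Hildebrandt and Trabs \cite[Proposition 3.1 and Remark 3.2]{HT} treat realized
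variations as Gaussian quadratic forms, using the spectral norm and row sums of
the covariance matrix, and Chong \cite{Chong} works with the heat kernel on the
whole space.
The gamma integral for a negative power, the method of images and Weber's
integral \cite[Section 13.3]{Watson} are classical, and the third step starts
from the basic inequality of least squares theory, see van de Geer \cite{vdG}.
From \cite{TKU} we keep the estimators, the series that form the entries of
$\Phi_\beta$, the use of the Schwarz inequality for the initial value, and the
splitting and discretization bound \eqref{split}--\eqref{disc}.
No result of these papers is assumed.

Section \ref{sec2} describes the estimators, states the two theorems and
compares them with those of \cite{TKU}.
Section \ref{sec3} contains the proofs.
Since the estimators are unchanged, we refer to \cite{TKU} for simulations.

\section{Main results}\label{sec2}
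\subsection{Setting and notation}
The setting is that of \cite{TKU}. A star marks the true value of a parameter.
\begin{enumerate}
\item
\textit{Eigenpairs.}
Let $-A_\theta$ be the differential operator in \eqref{spde}.
For $l=(l_1,l_2)\in\mathbb N^2$, the function
$e_l(y,z)=e^{(1)}_{l_1}(y)e^{(2)}_{l_2}(z)$ is an eigenfunction of $A_\theta$
with eigenvalue $\lambda_l=\theta_2\pi^2|l|^2+\lambda_0$, where
\begin{gather*}
e^{(1)}_{l_1}(y)=\sqrt2\sin(\pi l_1y)\ee^{-\kappa y/2},\quad
e^{(2)}_{l_2}(z)=\sqrt2\sin(\pi l_2z)\ee^{-\eta z/2},
\\
\kappa=\theta_1/\theta_2,\quad \eta=\eta_1/\theta_2,\quad
\lambda_0=\theta_2(\kappa^2+\eta^2)/4-\theta_0.
\end{gather*}
The $e_l$ form an orthonormal basis of $L^2(D)$ for the inner product
$\langle f,g\rangle=\iint_D fg\,\ee^{\kappa y+\eta z}\dd y\dd z$, whose norm is
written $\|\cdot\|$. It is assumed that $\lambda^*_{1,1}>0$.

\item
\textit{Noise.}
The damping parameter $\alpha\in(0,3)$ is known, and
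$W^Q_t=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l$ with independent standard Brownian
motions $w_l$, $\mu_l=\pi^2|l|^2+\mu_0$ and $\mu_0>-2\pi^2$.
Both $\lambda_l$ and $\mu_l$ are thus of exact order $|l|^2$.

\item
\textit{Solution.}
The mild solution is $X_t=\sum_lx_l(t)e_l$, where
\begin{equation}\label{OU}
\dd x_l(t)=-\lambda_lx_l(t)\dd t+\epsilon\mu_l^{-\alpha/2}\dd w_l(t),
\quad x_l(0)=\langle X_0,e_l\rangle.
\end{equation}

\item
\textit{Observations.}
The field is observed at the times $t_i=i\Delta$, $\Delta=1/N$, on the grid
$(j/M_1,k/M_2)$. Two subsamples are used.
\begin{enumerate}
\item
For a fixed $b\in(0,1/2)$, the first keeps only the points
$(\widetilde y_j,\widetilde z_k)=(b+j\delta,b+k\delta)$, $0\le j,k\le m_1$,
where $\delta=(1-2b)/m_1$.
They bound $m=m_1^2$ cells with centers
$(\overline y_j,\overline z_k)=(\widetilde y_j-\delta/2,\widetilde z_k-\delta/2)$,
$1\le j,k\le m_1$.
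Throughout, $N\ge3$, $m_1\ge2$ and $\delta=r\sqrt\Delta$ for a fixed $r>0$,
so that $m$ is proportional to $N$.
\item
For $n\le N$, the second keeps only the times $\widetilde t_i=i\Delta_n$,
$0\le i\le n$, where $\Delta_n=\lfloor N/n\rfloor/N$.
Note that $1/2\le n\Delta_n\le1$.
\end{enumerate}

\item
For $h\in(0,1)$, the symbol $h^{p\tand q}$ means $h^{p\land q}$ if $p\ne q$ and
$h^q\log(1/h)$ if $p=q$. Also, $h^{c+p\tand q}=h^c\,h^{p\tand q}$.
\end{enumerate}

\subsection{Estimation of the diffusive and advective parameters}
The regularity of the initial value is measured by $\alpha_0\in(0,3)$.
\begin{description}
\item[{[A1]$_{\alpha_0}$}]
$\|A_\theta^{(1+\alpha_0)/2}X_0\|^2=\sum_l\lambda_l^{1+\alpha_0}x_l(0)^2<\infty$.
\end{description}
Under this condition the series for $X_t(y,z)$ converges in mean square,
uniformly in $(t,y,z)$.
The triple increments and their normalized sums of squares are
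\begin{equation*}
T_{i,j,k}X=\sum_{p_1,p_2,p_3\in\{0,1\}}(-1)^{p_1+p_2+p_3}
X_{t_{i-p_1}}(\widetilde y_{j-p_2},\widetilde z_{k-p_3}),
\quad
Y(j,k)=\frac1{\epsilon^2N\Delta^\alpha}\sum_{i=1}^N(T_{i,j,k}X)^2.
\end{equation*}
With the Bessel function $J_0(x)=\sum_{p\ge0}(-x^2/4)^p/(p!)^2$, put
$J(x)=J_0(\sqrt2x)-2J_0(x)+1$ and
\begin{equation}\label{phi}
\phi_{r,\alpha}(\theta_2)=\frac{2}{\pi\theta_2^{1-\alpha}}
\int_0^\infty\frac{1-\ee^{-x^2}}{x^{1+2\alpha}}
J\Bigl(\frac{rx}{\sqrt{\theta_2}}\Bigr)\dd x.
\end{equation}
For $\vartheta=(\kappa,\eta,\theta_2)$, the contrast function of \cite{TKU} is
\begin{equation*}
\mathcal U(\vartheta)=\frac1m\sum_{j,k=1}^{m_1}\{Y(j,k)-h_\vartheta(j,k)\}^2,
\quad
h_\vartheta(j,k)=\ee^{-\kappa\overline y_j-\eta\overline z_k}\phi_{r,\alpha}(\theta_2).
\end{equation*}
Let $\widehat\vartheta=(\widehat\kappa,\widehat\eta,\widehat\theta_2)$ be a
measurable minimizer of $\mathcal U$ over a compact convex set
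$\Xi\subset\mathbb R^2\times(0,\infty)$ containing $\vartheta^*$, and let
$\widehat\theta_1=\widehat\kappa\widehat\theta_2$,
$\widehat\eta_1=\widehat\eta\widehat\theta_2$.
The rate of \cite{TKU} and our error bound are, respectively,
\begin{equation*}
\mathcal R_{\alpha,\alpha_0}
=\frac{\sqrt{mN}}{\Delta^{-\alpha+\alpha\tand2}\lor\epsilon^{-2}\Delta^{\alpha_0-\alpha}},
\qquad
\mathcal E=\Delta^{1-\alpha+\alpha\tand2}+\epsilon^{-2}\Delta^{2-\alpha+\alpha_0\tand2}.
\end{equation*}
Since $\sqrt{mN}$ is proportional to $\Delta^{-1}$ and
$\Delta^{1+\alpha_0\tand2}=o(\Delta^{\alpha_0})$ for $\alpha_0<3$, we have
\begin{equation}\label{compare}
\mathcal R_{\alpha,\alpha_0}\,\mathcal E=\OO(1).
\end{equation}

\begin{thm}\label{th1}
Let $\alpha,\alpha_0\in(0,3)$ and suppose [A1]$_{\alpha_0}$.
There is a constant $C$, independent of $N$ and $\epsilon$, such that
\begin{equation*}
\EE\bigl[|\widehat\vartheta-\vartheta^*|^2\bigr]^{1/2}\le C\mathcal E.
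\end{equation*}
In particular, as $m,N\to\infty$ and $\epsilon\to0$,
\begin{equation*}
\mathcal R_{\alpha,\alpha_0}
\bigl(\widehat\theta_1-\theta_1^*,\ \widehat\eta_1-\eta_1^*,\
\widehat\theta_2-\theta_2^*\bigr)=\OO_\PP(1).
\end{equation*}
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)]
The last assertion is Theorem 2.1 of \cite{TKU}.
The balance condition [B1]$_{\alpha,\alpha_0}$ imposed there, namely
$\epsilon^2N^{1+\alpha_0-\alpha}\to\infty$, is not needed for the bound.
\item[(ii)]
The second term of $\mathcal E$ comes from the initial value.
It is always of smaller order than the corresponding term of
$\mathcal R_{\alpha,\alpha_0}^{-1}$.
For $\alpha_0<2$ the gain is a factor $N$, and
$\epsilon^2N^{2+\alpha_0-\alpha}\to\infty$ already gives consistency.
\end{enumerate}
\end{rmk}

\subsection{Estimation of the reaction parameter}
To estimate $\theta_0$, one needs a mode that is present in the initial value.
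\begin{description}
\item[{[A2]}]
$x_{\mf l}(0)\ne0$ for some $\mf l=(\mf l_1,\mf l_2)\in\mathbb N^2$, which is
fixed from now on.
\end{description}
Let $\Psi_Mf$ be the step function equal, on each cell of the grid
$(j/M_1,k/M_2)$, to the value of $f$ at the lower left corner.
Following \cite{TKU}, approximate $x_{\mf l}$ by
\begin{equation*}
\widehat x(t)=2\iint_D\Psi_MX_t(y,z)\sin(\pi\mf l_1y)\sin(\pi\mf l_2z)
\ee^{(\widehat\kappa y+\widehat\eta z)/2}\dd y\dd z.
\end{equation*}
With $\psi(x)=(1-\ee^{-2x})/(2x)$ and $\psi(0)=1$, the second contrast function is
\begin{equation*}
\mathcal V(\lambda,\mu)
=\frac{\mu^\alpha S(\lambda)}{\epsilon^2\Delta_n\psi(\lambda\Delta_n)}
+n\log\frac{\psi(\lambda\Delta_n)}{\mu^\alpha},
\quad
S(\lambda)=\sum_{i=1}^n\bigl(\widehat x(\widetilde t_i)
-\ee^{-\lambda\Delta_n}\widehat x(\widetilde t_{i-1})\bigr)^2.
\end{equation*}
Let $(\widehat\lambda,\widehat\mu)$ minimize $\mathcal V$ over a compact convex
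set $\Lambda\subset\mathbb R\times(0,\infty)$ whose interior contains
$(\lambda^*_{\mf l},\mu^*_{\mf l})$.
When $\mu_0$ is known, the minimization is restricted to $\mu=\mu^*_{\mf l}$.
The estimators are
\begin{equation*}
\widehat\theta_0=-\widehat\lambda+\widehat\theta_2
\Bigl(\frac{\widehat\kappa^2+\widehat\eta^2}4+\pi^2|\mf l|^2\Bigr),
\quad
\widehat\mu_0=\widehat\mu-\pi^2|\mf l|^2.
\end{equation*}
Our conditions involve a single number $\gamma>0$.
With $M_*=M_1\land M_2$, it is given by
\begin{equation*}
\gamma^2=n^2\omega^2+(1+n\epsilon^2)\mathcal E^2,
\quad
\omega^2=(M_*^{-2})^{\alpha_0\tand1}+\epsilon^2(M_*^{-2})^{\alpha\tand1}.
\end{equation*}
For $t>0$, let
\begin{equation*}
\mathcal G(t)=\biggl(\frac{1-\ee^{-2\lambda^*_{\mf l}t}}{2\lambda^*_{\mf l}}
(\mu^*_{\mf l})^\alpha x_{\mf l}(0)^2\biggr)^{-1},
\quad
\mathcal I(t)=\mathrm{diag}\Bigl\{\mathcal G(t),\frac{2(\mu^*_{\mf l})^2}{\alpha^2}\Bigr\}.
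\end{equation*}

\begin{thm}\label{th2}
Let $\alpha,\alpha_0\in(0,3)$, suppose [A1]$_{\alpha_0}$ and [A2], and let
$n\to\infty$ and $\epsilon\to0$.
\begin{enumerate}
\item[(1)]
Let $\mu_0$ be known. If $\gamma\to0$, then $\widehat\theta_0\pto\theta_0^*$.
If $\gamma=o(\epsilon)$ and $n\Delta_n\to t_*$, then
\begin{equation*}
\epsilon^{-1}(\widehat\theta_0-\theta_0^*)\dto N(0,\mathcal G(t_*)).
\end{equation*}
\item[(2)]
Let $\mu_0$ be unknown. If $\gamma=o(1\land\sqrt n\epsilon)$, then
$(\widehat\theta_0,\widehat\mu_0)\pto(\theta_0^*,\mu_0^*)$.
If $\gamma=o(\epsilon)$ and $n\Delta_n\to t_*$, then
\begin{equation*}
\bigl(\epsilon^{-1}(\widehat\theta_0-\theta_0^*),\
\sqrt n(\widehat\mu_0-\mu_0^*)\bigr)\dto N(0,\mathcal I(t_*)).
\end{equation*}
\end{enumerate}
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)]
Each condition on $\gamma$ follows from the corresponding hypothesis of
Theorem 2.2 in \cite{TKU}. Indeed, put
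\begin{equation*}
\mathcal D=\omega^2+\mathcal R_{\alpha,\alpha_0}^{-2}
\bigl\{(1/n)^{\alpha_0\tand2}+\epsilon^2(1/n)^{\alpha\tand1}\bigr\}.
\end{equation*}
Conditions [C1], [C2], [C3] and [C4] there say, in this order, that
$n^2\mathcal D$, $n^3\epsilon^2\mathcal D$, $\epsilon^{-4}\mathcal D$ and
$n^2\epsilon^{-2}\mathcal D$ tend to $0$.
By \eqref{compare}, $\gamma^2=\OO(n^2\mathcal D)$.
Hence [C1] alone gives $\gamma\to0$, and [C4] alone gives $\gamma=o(\epsilon)$.
Finally, [C2] and [C3] give $\gamma=o(1\land\sqrt n\epsilon)$, because $n^2$ and
$n\epsilon^{-2}$ are weighted geometric means of $n^3\epsilon^2$ and $\epsilon^{-4}$.
\item[(ii)]
The limit variances in \cite{TKU} are $\mathcal G(1)$ and $\mathcal I(1)$.
They are derived from a result for the time step $1/n$, so $n\Delta_n\to1$ is
implicit there. This holds if $n$ divides $N$ or $n=o(N)$.
In general the subsample covers only $[0,n\Delta_n]$, and the variance changes
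accordingly. For example, $n=2N/3$ gives $t_*=2/3$.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
The following conventions apply in this section.
\begin{enumerate}
\item
Stars are dropped from the true values, and primes mark other parameter values.
\item
$f\lesssim g$ and $f=\OO(g)$ mean $|f|\le Cg$, where $C$ does not depend on
$N$, $M_1$, $M_2$, $n$, $\epsilon$, or on running indices and variables.
\item
$|\cdot|$ is the Euclidean norm, $\|\cdot\|_\op$ the spectral norm and
$\|\cdot\|_2$ the norm of $L^2(\PP)$.
For symmetric matrices, $B\preceq B'$ means that $B'-B$ is non-negative definite.
The Kronecker product satisfies $\|B\otimes B'\|_\op=\|B\|_\op\|B'\|_\op$.
\item
For arrays $f,g\in\mathbb R^m$ indexed by the cells,
$(f,g)_m=m^{-1}\sum_{j,k}f(j,k)g(j,k)$ and $|f|_m^2=(f,f)_m$.
\end{enumerate}

\subsection{Proof of Theorem \ref{th1}}
Collect the spatial increments of $e_l$ in the vector
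$v_l=v^{(1)}_{l_1}\otimes v^{(2)}_{l_2}\in\mathbb R^m$, where
\begin{equation*}
v^{(1)}_p=\bigl(e^{(1)}_p(\widetilde y_j)-e^{(1)}_p(\widetilde y_{j-1})\bigr)_{j=1}^{m_1},
\quad
v^{(2)}_p=\bigl(e^{(2)}_p(\widetilde z_k)-e^{(2)}_p(\widetilde z_{k-1})\bigr)_{k=1}^{m_1},
\end{equation*}
and define an $m\times m$ matrix by the absolutely convergent series
\begin{equation*}
\Phi_\beta=\sum_l\frac{1-\ee^{-\lambda_l\Delta}}{\lambda_l\mu_l^\beta}\,v_lv_l^\TT,
\quad \beta\in(0,3).
\end{equation*}

\begin{prop}\label{prop1}
For $\beta\in(0,3)$, we have $\|\Phi_\beta\|_\op\lesssim\Delta^{\beta\tand2}$,
and the diagonal entry of $\Phi_\beta$ at the cell $(j,k)$ equals
\begin{equation*}
\Delta^\beta\ee^{-\kappa\overline y_j-\eta\overline z_k}\phi_{r,\beta}(\theta_2)
+\OO(\Delta^{1+\beta\tand2}).
\end{equation*}
\end{prop}

\begin{prop}\label{prop2}
Under [A1]$_{\alpha_0}$, we have $\|(Y-h_\vartheta,f)_m\|_2\lesssim\mathcal E$
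uniformly over non-random arrays $f$ with entries in $[-1,1]$.
\end{prop}

The first proposition serves to prove the second, from which we now deduce the
theorem. We claim that
\begin{enumerate}
\item[(i)]
$|\vartheta'-\vartheta|^2\lesssim|h_{\vartheta'}-h_\vartheta|_m^2$ for all $\vartheta'\in\Xi$,
\item[(ii)]
there is a random variable $\mathcal Z\ge0$ with $\|\mathcal Z\|_2\lesssim\mathcal E$ such that
$|(Y-h_\vartheta,h_{\vartheta'}-h_\vartheta)_m|\le\mathcal Z|\vartheta'-\vartheta|$
for all $\vartheta'\in\Xi$.
\end{enumerate}
Expanding the squares in $\mathcal U(\widehat\vartheta)\le\mathcal U(\vartheta)$
then gives
\begin{equation*}
|\widehat\vartheta-\vartheta|^2
\lesssim|h_{\widehat\vartheta}-h_\vartheta|_m^2
\le2(Y-h_\vartheta,h_{\widehat\vartheta}-h_\vartheta)_m
\le2\mathcal Z|\widehat\vartheta-\vartheta|.
\end{equation*}
Thus $|\widehat\vartheta-\vartheta|\lesssim\mathcal Z$, which proves the first
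assertion of Theorem \ref{th1}.
The second follows from \eqref{compare}, since $(\theta_1,\eta_1,\theta_2)$ is a
Lipschitz function of $\vartheta$ on $\Xi$.

\begin{proof}[Proof of (i)]
By Lemma \ref{lem2} below, $\phi_{r,\alpha}$ is positive and has a continuous
negative derivative.
The entries of $h_{\vartheta'}$ are therefore bounded away from $0$ on $\Xi$, and
$|\log h_{\vartheta'}-\log h_\vartheta|_m\lesssim|h_{\vartheta'}-h_\vartheta|_m$.
The difference of the logarithms is $c_0+c_1\overline y_j+c_2\overline z_k$ with
$c_1=\kappa-\kappa'$, $c_2=\eta-\eta'$ and
$c_0=\log\phi_{r,\alpha}(\theta_2')-\log\phi_{r,\alpha}(\theta_2)$.
Here $|\theta_2'-\theta_2|\lesssim|c_0|$.
Since $\delta\le(1-2b)/2$, we conclude from
\begin{equation*}
c_0^2+c_1^2+c_2^2\lesssim
\Bigl(c_0+\frac{c_1+c_2}2\Bigr)^2+\frac{(1-2b)^2-\delta^2}{12}(c_1^2+c_2^2)
=|\log h_{\vartheta'}-\log h_\vartheta|_m^2.
\qedhere
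\end{equation*}
\end{proof}

\begin{proof}[Proof of (ii)]
Let $f_{p,q}(j,k)=\overline y_j^{\,p}\,\overline z_k^{\,q}\in[0,1]$.
The exponential series gives
\begin{equation*}
h_{\vartheta'}=\sum_{p,q\ge0}\frac{c_{p,q}(\vartheta')}{p!\,q!}f_{p,q},
\quad
c_{p,q}(\vartheta')=\phi_{r,\alpha}(\theta_2')(-\kappa')^p(-\eta')^q.
\end{equation*}
For a large enough constant $L$, each $c_{p,q}$ is $L^{p+q+1}$-Lipschitz on $\Xi$.
We may therefore take
\begin{equation*}
\mathcal Z=\sum_{p,q\ge0}\frac{L^{p+q+1}}{p!\,q!}\,|(Y-h_\vartheta,f_{p,q})_m|,
\end{equation*}
and Proposition \ref{prop2} shows that $\|\mathcal Z\|_2\lesssim L\ee^{2L}\mathcal E$.
\end{proof}

\subsubsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}
For $\tau>0$ and $\iota=1,2$, put
\begin{equation*}
K^{(\iota)}_\tau=\sum_{p\ge1}\ee^{-\pi^2p^2\tau}v^{(\iota)}_p(v^{(\iota)}_p)^\TT,
\quad
H_\delta(\tau)=\frac{1-\ee^{-\delta^2/(4\tau)}}{\sqrt{\pi\tau}},
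\quad
\chi(\tau)=1\land\frac\Delta\tau,
\end{equation*}
so that $H_\delta(\tau)\lesssim\tau^{-1/2}\chi(\tau)$.
Let $\nu_\beta$ be the measure $s^{\beta-1}\dd s\,\dd u/\Gamma(\beta)$ on
$(0,\infty)\times(0,\Delta)$, where $\Gamma$ is the gamma function.
In integrals against $\nu_\beta$, the letter $\tau$ stands for $s+\theta_2u$.
The two lemmas quoted below are proved in Section \ref{aux}.

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
The coefficient of $v_lv_l^\TT$ in $\Phi_\beta$ is
$\int\ee^{-\mu_ls-\lambda_lu}\dd\nu_\beta$, and
$\mu_ls+\lambda_lu=\pi^2(l_1^2+l_2^2)\tau+\mu_0s+\lambda_0u$.
The sums over $l_1$ and $l_2$ thus separate:
\begin{equation}\label{rep}
\Phi_\beta=\int\ee^{-\mu_0s-\lambda_0u}\,K^{(1)}_\tau\otimes K^{(2)}_\tau\,\dd\nu_\beta.
\end{equation}
The image of $\nu_\beta$ under $\tau$ has the density
\begin{equation*}
\frac{\tau^\beta-(\tau-\theta_2\Delta)_+^\beta}{\theta_2\Gamma(\beta+1)}
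\lesssim\tau^\beta\chi(\tau).
\end{equation*}
Set $w(\tau)=\chi(\tau)/\tau$ for $\tau\le1$ and $w(\tau)=\Delta\tau^{-3}$ for $\tau>1$.
As $0<\beta<3$,
\begin{equation}\label{key}
\int w(\tau)\,\dd\nu_\beta\lesssim
\int_0^\Delta\tau^{\beta-1}\dd\tau
+\Delta^2\int_\Delta^1\tau^{\beta-3}\dd\tau
+\Delta^2\int_1^\infty\tau^{\beta-4}\dd\tau
\lesssim\Delta^{\beta\tand2}.
\end{equation}
By Lemma \ref{lem2},
$\int H_\delta(\tau)^2\dd\nu_\beta=\Delta^\beta\phi_{r,\beta}(\theta_2)$.
It is therefore enough to check that the integrand in \eqref{rep} has norm
$\OO(w(\tau))$ and diagonal entries
\begin{equation*}
\ee^{-\kappa\overline y_j-\eta\overline z_k}H_\delta(\tau)^2+\OO(\Delta w(\tau)).
\end{equation*}

For $\tau\le1$, the factor $\ee^{-\mu_0s-\lambda_0u}$ is $1+\OO(\tau)$.
Lemma \ref{lem1}-(1) gives the norm bound, and it bounds the error on the
diagonal by a multiple of
\begin{equation*}
\tau H_\delta(\tau)^2+\Delta\tau^{-1/2}H_\delta(\tau)+\Delta^2/\tau
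\lesssim\Delta\chi(\tau)/\tau,
\end{equation*}
where we used $\Delta\le\chi(\tau)\le\Delta/\tau$.
For $\tau>1$, the factor is $\OO(\ee^{-\mu_0\tau})$, and
$\ee^{-(2\pi^2+\mu_0)\tau}\lesssim\tau^{-3}$.
By Lemma \ref{lem1}-(2), the norm is $\OO(\Delta\tau^{-3})$ and the diagonal
entries are $\OO(\Delta^2\tau^{-3})$.
The latter bound also holds for $H_\delta(\tau)^2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
Let $\rho_l=\ee^{-\lambda_l\Delta}$ and $d_{l,i}=-(1-\rho_l)\rho_l^{i-1}$.
Solving \eqref{OU} on the time grid, we get
\begin{equation*}
x_l(t_i)-x_l(t_{i-1})=x_l(0)d_{l,i}+\epsilon\mu_l^{-\alpha/2}B_{l,i},
\quad
B_{l,i}=\zeta_{l,i}+\sum_{p=1}^{i-1}d_{l,p}\zeta_{l,i-p},
\end{equation*}
where the $\zeta_{l,i}$ are independent centered normal variables with variance
$(1-\rho_l^2)/(2\lambda_l)\le(1-\rho_l)/\lambda_l$.
Write $d_l=(d_{l,i})_{i=1}^N$, and let $C_l$ be the covariance matrix of
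$(B_{l,i})_{i=1}^N$.
Since $\sum_p|d_{l,p}|\le1$, the linear map $(\zeta_{l,i})_i\mapsto(B_{l,i})_i$
has norm at most $2$. Also $|d_l|^2\le1-\rho_l$. Hence
\begin{equation}\label{time}
C_l\preceq4\,\frac{1-\rho_l}{\lambda_l}I_N,
\qquad
d_ld_l^\TT\preceq(1-\rho_l)I_N.
\end{equation}
The vector of all triple increments is $a+\epsilon Z\in\mathbb R^{Nm}$, where
\begin{equation*}
a=\sum_lx_l(0)\,d_l\otimes v_l,
\quad Z\sim N(0,\Sigma),
\quad \Sigma=\sum_l\mu_l^{-\alpha}\,C_l\otimes v_lv_l^\TT.
\end{equation*}
By \eqref{time}, $\Sigma\preceq4I_N\otimes\Phi_\alpha$.
The Schwarz inequality, [A1]$_{\alpha_0}$ and \eqref{time} give
\begin{equation*}
|a|^4=\Bigl(\sum_lx_l(0)\,a^\TT(d_l\otimes v_l)\Bigr)^2
\le\sum_l\lambda_l\mu_l^{\alpha_0}x_l(0)^2
\sum_l\frac{(a^\TT(d_l\otimes v_l))^2}{\lambda_l\mu_l^{\alpha_0}}
\lesssim a^\TT(I_N\otimes\Phi_{\alpha_0})a.
\end{equation*}
Proposition \ref{prop1} now yields
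\begin{equation}\label{norms}
\|\Sigma\|_\op\lesssim\Delta^{\alpha\tand2},
\qquad |a|^2\lesssim\Delta^{\alpha_0\tand2}.
\end{equation}

The $i$th diagonal entry of $C_l$ is
$\frac{1-\rho_l}{\lambda_l}\bigl(1-\frac{1-\rho_l}2\rho_l^{2(i-1)}\bigr)$,
so the trace of $C_l$ lies between $N-1$ and $N$ times $(1-\rho_l)/\lambda_l$.
Consequently, $\sum_i\EE[Z_{i,j,k}^2]$ lies between $N-1$ and $N$ times the
diagonal entry of $\Phi_\alpha$ at $(j,k)$. By Proposition \ref{prop1} again,
\begin{equation}\label{bias}
\frac1{N\Delta^\alpha}\sum_{i=1}^N\EE[Z_{i,j,k}^2]
=h_\vartheta(j,k)+\OO(\Delta^{1-\alpha+\alpha\tand2}).
\end{equation}

Let $F=I_N\otimes\mathrm{diag}(f)$. Then $\|F\|_\op\le1$ and
\begin{equation*}
mN\Delta^\alpha(Y,f)_m=Z^\TT FZ+2\epsilon^{-1}a^\TT FZ+\epsilon^{-2}a^\TT Fa.
\end{equation*}
The first term has variance $2\,\mathrm{tr}((F\Sigma)^2)\le2mN\|\Sigma\|_\op^2$.
The second has $L^2(\PP)$-norm at most
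$2\epsilon^{-1}|a|\,\|\Sigma\|_\op^{1/2}\le\|\Sigma\|_\op+\epsilon^{-2}|a|^2$,
and the third is at most $\epsilon^{-2}|a|^2$ in absolute value.
Together with \eqref{bias}, this gives
\begin{equation*}
\|(Y-h_\vartheta,f)_m\|_2\lesssim\Delta^{1-\alpha+\alpha\tand2}
+\frac{\sqrt{mN}\,\|\Sigma\|_\op+\epsilon^{-2}|a|^2}{mN\Delta^\alpha}.
\end{equation*}
As $mN$ is proportional to $\Delta^{-2}$, the right-hand side is
$\OO(\mathcal E)$ by \eqref{norms}.
\end{proof}

\subsubsection{Auxiliary results for the heat kernel}\label{aux}

\begin{lem}\label{lem1}
The matrix $K_\tau=K^{(1)}_\tau$ satisfies the following bounds, and so does
$K^{(2)}_\tau$ with $\eta\overline z_j$ in place of $\kappa\overline y_j$.
\begin{enumerate}
\item[(1)]
For $\tau\le1$, $\|K_\tau\|_\op^2\lesssim\chi(\tau)/\tau$ and
$K_\tau(j,j)=\ee^{-\kappa\overline y_j}H_\delta(\tau)+\OO(\Delta\tau^{-1/2})$.
\item[(2)]
For $\tau>1$, $\|K_\tau\|_\op^2\lesssim\Delta\ee^{-2\pi^2\tau}$ and
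$K_\tau(j,j)\lesssim\Delta\ee^{-\pi^2\tau}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The entry $K_\tau(j,j')$ is the rectangular increment over
$[\widetilde y_{j-1},\widetilde y_j]\times[\widetilde y_{j'-1},\widetilde y_{j'}]$ of
\begin{align*}
P_\tau(y,y')&=\sum_{p\ge1}\ee^{-\pi^2p^2\tau}e^{(1)}_p(y)e^{(1)}_p(y')
\\
&=\ee^{-\kappa(y+y')/2}\sum_{q\in\mathbb Z}
\{g_\tau(y-y'+2q)-g_\tau(y+y'+2q)\},
\end{align*}
where $g_\tau(x)=(4\pi\tau)^{-1/2}\ee^{-x^2/(4\tau)}$.
The second line is the method of images. It follows from the Poisson summation
formula $\sum_qg_\tau(x+2q)=\frac12+\sum_{p\ge1}\ee^{-\pi^2p^2\tau}\cos(\pi px)$.
For $y,y'\in[b,1-b]$, every argument of $g_\tau$ except $y-y'$ has modulus at
least $2b$. By the Gaussian decay,
\begin{equation}\label{images}
P_\tau(y,y')=\ee^{-\kappa(y+y')/2}g_\tau(y-y')+\widetilde P_\tau(y,y'),
\end{equation}
where the derivatives of $\widetilde P_\tau$ of order at most two are bounded on
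$[b,1-b]^2$ uniformly in $\tau\le1$.
By scaling, $\int_{\mathbb R}|g_\tau^{(p)}|\lesssim\tau^{-p/2}$ for $p=0,1,2$.
Hence, uniformly in $y\in[b,1-b]$,
\begin{equation*}
\int_b^{1-b}|\pd_{y'}P_\tau(y,y')|\dd y'\lesssim\tau^{-1/2},
\quad
\int_b^{1-b}|\pd_y\pd_{y'}P_\tau(y,y')|\dd y'\lesssim\tau^{-1}.
\end{equation*}
Each of these two estimates bounds the row sums of $K_\tau$:
\begin{equation*}
\sum_{j'}|K_\tau(j,j')|
\le\int_b^{1-b}|\pd_{y'}P_\tau(\widetilde y_j,y')
-\pd_{y'}P_\tau(\widetilde y_{j-1},y')|\dd y'
\lesssim\frac1{\sqrt\tau}\land\frac\delta\tau
\lesssim\sqrt{\frac{\chi(\tau)}\tau}.
\end{equation*}
The norm of a symmetric matrix is at most its largest absolute row sum, so the
first claim follows. For the second, \eqref{images} gives
\begin{equation*}
K_\tau(j,j)=\ee^{-\kappa\overline y_j}\,
\frac{\cosh(\kappa\delta/2)-\ee^{-\delta^2/(4\tau)}}{\sqrt{\pi\tau}}+\OO(\delta^2),
\end{equation*}
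and $\cosh(\kappa\delta/2)=1+\OO(\Delta)$.

(2) The entries of $v^{(1)}_p$ are $\OO(p\delta)$. Thus
$K_\tau(j,j')\lesssim\delta^2\ee^{-\pi^2\tau}$ for $\tau>1$, and the absolute
row sums are $\OO(\delta\ee^{-\pi^2\tau})$.
\end{proof}

\begin{lem}\label{lem2}
Let $\beta\in(0,3)$. For all $\theta_2,\Delta>0$ and $\delta=r\sqrt\Delta$,
\begin{equation*}
\int H_\delta(\tau)^2\dd\nu_\beta=\Delta^\beta\phi_{r,\beta}(\theta_2).
\end{equation*}
Moreover, $\phi_{r,\beta}$ is positive and continuously differentiable on
$(0,\infty)$, with $\phi_{r,\beta}'<0$.
\end{lem}

\begin{proof}
Termwise integration of the series for $J_0$ gives Weber's integral
\begin{equation*}
\int_0^\infty\ee^{-\tau x^2}J_0(cx)\,x\,\dd x=\frac{\ee^{-c^2/(4\tau)}}{2\tau}.
\end{equation*}
Taking $c=0$, $\delta$ and $\sqrt2\delta$, we find
$H_\delta(\tau)^2=\frac2\pi\int_0^\infty\ee^{-\tau x^2}J(\delta x)\,x\,\dd x$.
Therefore
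\begin{equation*}
\int H_\delta(\tau)^2\dd\nu_\beta
=\frac2\pi\int_0^\infty\frac{1-\ee^{-\theta_2\Delta x^2}}{\theta_2x^{2+2\beta}}
J(\delta x)\,x\,\dd x.
\end{equation*}
Fubini's theorem applies, and the integral is finite, because
$J(x)\lesssim x^4\land1$ and $0<\beta<3$.
Replacing $x$ by $x/\sqrt{\theta_2\Delta}$ and comparing with \eqref{phi}
proves the identity. For $\Delta=1$ it reads
\begin{equation*}
\phi_{r,\beta}(\theta_2)=\frac1{\theta_2}\int_0^{\theta_2}G(t)\dd t,
\quad
G(t)=\frac1{\Gamma(\beta)}\int_0^\infty s^{\beta-1}H_r(s+t)^2\dd s.
\end{equation*}
The function $H_r(\tau)^2$ is positive, strictly decreasing and $\OO(\tau^{-3})$.
Hence $G$ is positive, strictly decreasing and continuous on $(0,\infty)$, and
$\phi_{r,\beta}'(\theta_2)=\{G(\theta_2)-\phi_{r,\beta}(\theta_2)\}/\theta_2<0$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Write $x$, $\lambda$, $\mu$ for $x_{\mf l}$, $\lambda_{\mf l}$, $\mu_{\mf l}$, and set
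\begin{equation*}
\rho=\ee^{-\lambda\Delta_n},\quad
\xi_i=\widehat x(\widetilde t_i)-x(\widetilde t_i),\quad
R=(\xi_i-\rho\xi_{i-1})_{i=1}^n.
\end{equation*}
The next proposition controls the approximation of the coordinate process.

\begin{prop}\label{prop3}
Under [A1]$_{\alpha_0}$, we have
$\sum_{i=1}^n\xi_{i-1}^2=\OO_\PP(\gamma^2(n\land\epsilon^{-2}))$ and
$|R|^2=\OO_\PP(\gamma^2/n)$.
\end{prop}

We first derive the theorem from it. In all cases, $\gamma\to0$.
Since $\mathcal E\le\gamma$, Theorem \ref{th1} shows that
\begin{equation}\label{reduce}
\widehat\theta_0-\theta_0=-(\widehat\lambda-\lambda)+\OO_\PP(\gamma),
\qquad \widehat\mu_0-\mu_0=\widehat\mu-\mu.
\end{equation}
By \eqref{OU}, $x(\widetilde t_i)=\rho x(\widetilde t_{i-1})+\epsilon\zeta_i$,
where $\zeta\sim N(0,\sigma^2I_n)$ and
$\sigma^2=\Delta_n\psi(\lambda\Delta_n)\mu^{-\alpha}$.
In particular, $|\zeta|=\OO_\PP(1)$. Consider the vectors
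\begin{equation*}
\hx=(\widehat x(\widetilde t_{i-1}))_{i=1}^n,\quad
\mathbf x=(x(\widetilde t_{i-1}))_{i=1}^n,\quad
\bx=\EE[\mathbf x]=(\rho^{i-1}x(0))_{i=1}^n.
\end{equation*}
By [A2], $|\bx|^2$ is of exact order $n$, and hence $\bx^\TT\zeta=\OO_\PP(1)$.
The $i$th entry of $\mathbf x-\bx$ has second moment $\OO(\epsilon^2)$ and
depends only on $\zeta_1,\ldots,\zeta_{i-1}$. Therefore
$|\mathbf x-\bx|^2=\OO_\PP(n\epsilon^2)$ and
$(\mathbf x-\bx)^\TT\zeta=\OO_\PP(\epsilon)$.
Proposition \ref{prop3} and the Schwarz inequality then give
\begin{equation}\label{ls}
|\hx|^2/|\bx|^2\pto1,
\qquad
\hx^\TT(\epsilon\zeta+R)=\epsilon\,\bx^\TT\zeta+\OO_\PP(\epsilon^2+\gamma).
\end{equation}

Now $S(\lambda')=|\epsilon\zeta+R-(\ee^{-\lambda'\Delta_n}-\rho)\hx|^2$ is a
quadratic function of $\ee^{-\lambda'\Delta_n}$, with vertex at
\begin{equation*}
\widetilde\rho=\rho+\frac{\hx^\TT(\epsilon\zeta+R)}{|\hx|^2}
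=\rho+\OO_\PP\Bigl(\frac{\epsilon+\gamma}n\Bigr).
\end{equation*}
With probability tending to one, $\widetilde\rho>0$, and
$\widetilde\lambda=-\Delta_n^{-1}\log\widetilde\rho$ is the unique minimizer of
$S$ on $\mathbb R$. From \eqref{ls} and Proposition \ref{prop3},
\begin{align}
\widetilde\lambda-\lambda
&=-\epsilon\,\frac{\bx^\TT\zeta}{\Delta_n|\bx|^2}+o_\PP(\epsilon)+\OO_\PP(\gamma),
\label{lam}
\\
S(\widetilde\lambda)
&=|\epsilon\zeta+R|^2-(\widetilde\rho-\rho)^2|\hx|^2
=\epsilon^2|\zeta|^2
+\OO_\PP\Bigl(\frac{\epsilon\gamma}{\sqrt n}+\frac{\epsilon^2+\gamma^2}n\Bigr).
\label{rss}
\end{align}
The fraction in \eqref{lam} is a centered normal variable with the bounded
variance $\sigma^2/(\Delta_n^2|\bx|^2)$.
If $n\Delta_n\to t_*$, this variance tends to $\mathcal G(t_*)$, because
$\Delta_n|\bx|^2\to x(0)^2\int_0^{t_*}\ee^{-2\lambda t}\dd t$.

\medskip
\textit{Proof of (2).}
In terms of $v=\psi(\lambda'\Delta_n)(\mu')^{-\alpha}$, the contrast is
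$S(\lambda')/(\epsilon^2\Delta_nv)+n\log v$.
Let $\gamma=o(1\land\sqrt n\epsilon)$.
By \eqref{rss}, $S(\widetilde\lambda)>0$ with probability tending to one.
The unique minimizer $(\widetilde\lambda,\widetilde\mu)$ of $\mathcal V$ on all
of $\mathbb R\times(0,\infty)$ is then determined by
$v=S(\widetilde\lambda)/(\epsilon^2n\Delta_n)$, that is,
\begin{equation}\label{mu}
\Bigl(\frac\mu{\widetilde\mu}\Bigr)^\alpha
=\frac{S(\widetilde\lambda)}{\epsilon^2n\sigma^2}\,
\frac{\psi(\lambda\Delta_n)}{\psi(\widetilde\lambda\Delta_n)}
=\frac{|\zeta|^2}{n\sigma^2}
+\OO_\PP\Bigl(\frac1n+\frac\gamma{\sqrt n\epsilon}\Bigr).
\end{equation}
By \eqref{lam} and \eqref{mu}, $(\widetilde\lambda,\widetilde\mu)\pto(\lambda,\mu)$.
With probability tending to one, this pair thus lies in $\Lambda$ and equals
$(\widehat\lambda,\widehat\mu)$. Consistency follows from \eqref{reduce}.

If $\gamma=o(\epsilon)$, the remainders in \eqref{reduce} and \eqref{lam} are
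$o_\PP(\epsilon)$, and the remainder in \eqref{mu} is $o_\PP(n^{-1/2})$.
Splitting $\zeta$ along $\bx$ and its orthogonal complement shows that
$|\zeta|^2/\sigma^2$ differs by $\OO_\PP(1)$ from a chi-square variable with
$n-1$ degrees of freedom that is independent of $\bx^\TT\zeta$. Hence
\begin{equation*}
\Bigl(\epsilon^{-1}(\widehat\theta_0-\theta_0),\
\sqrt n\bigl\{(\mu/\widehat\mu)^\alpha-1\bigr\}\Bigr)
\dto N\bigl(0,\mathrm{diag}\{\mathcal G(t_*),2\}\bigr),
\end{equation*}
and the delta method completes the proof.

\medskip
\textit{Proof of (1).}
We have
\begin{equation*}
\frac{\epsilon^2}{\mu^\alpha}\mathcal V(\lambda',\mu)
=\frac{S(\widetilde\lambda)
+(\ee^{-\lambda'\Delta_n}-\ee^{-\widetilde\lambda\Delta_n})^2|\hx|^2}
{\Delta_n\psi(\lambda'\Delta_n)}
+\frac{n\epsilon^2}{\mu^\alpha}\log\frac{\psi(\lambda'\Delta_n)}{\mu^\alpha}.
\end{equation*}
On a bounded interval, $1/\psi(\lambda'\Delta_n)$ and $\log\psi(\lambda'\Delta_n)$
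are Lipschitz in $\lambda'$ with constant $\OO(\Delta_n)$.
By \eqref{lam}, $(\widetilde\lambda,\mu)\in\Lambda$ with probability tending to one.
In that case $\mathcal V(\widehat\lambda,\mu)\le\mathcal V(\widetilde\lambda,\mu)$,
which implies
\begin{equation*}
\Delta_n|\hx|^2(\widehat\lambda-\widetilde\lambda)^2
\lesssim\{S(\widetilde\lambda)+\epsilon^2\}\,|\widehat\lambda-\widetilde\lambda|.
\end{equation*}
By \eqref{ls} and \eqref{rss},
$\widehat\lambda-\widetilde\lambda=\OO_\PP(\epsilon^2+\gamma^2)$.
Thus \eqref{lam} also holds for $\widehat\lambda$, and both assertions follow
from \eqref{reduce}. \qed

\subsubsection{Proof of Proposition \ref{prop3}}
Let $\widehat e(y,z)=e_{\mf l}(y,z)\,
\ee^{\{(\widehat\kappa-\kappa)y+(\widehat\eta-\eta)z\}/2}$, so that
$\widehat x(t)=\langle\Psi_MX_t,\widehat e\rangle$ and $\|\widehat e\|\lesssim1$.
The function $\widehat e-e_{\mf l}$ is smooth on $\overline D$ and vanishes on
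$\pd D$, so it belongs to the domain of the self-adjoint operator $A_\theta$.
Therefore
\begin{equation}\label{split}
\widehat x(t)-x(t)=\langle\Psi_MX_t-X_t,\widehat e\rangle
+\langle A_\theta^{-1}X_t,A_\theta(\widehat e-e_{\mf l})\rangle,
\end{equation}
where $\|A_\theta(\widehat e-e_{\mf l})\|\lesssim|\widehat\vartheta-\vartheta|
=\OO_\PP(\mathcal E)$ by Theorem \ref{th1}.

The oscillation of $e_l$ on a cell of the observation grid is $\OO(1\land|l|/M_*)$,
and $x_l(t)$ has variance $\OO(\epsilon^2|l|^{-2-2\alpha})$.
We bound the mean of $\Psi_MX_t-X_t$ at each point by the Schwarz inequality and
[A1]$_{\alpha_0}$, and its variance by independence of the $x_l$. This yields
\begin{equation}\label{disc}
\EE\bigl[\|\Psi_MX_t-X_t\|^2\bigr]
\lesssim\sum_l\Bigl(\frac1{|l|^{2+2\alpha_0}}+\frac{\epsilon^2}{|l|^{2+2\alpha}}\Bigr)
\Bigl(1\land\frac{|l|^2}{M_*^2}\Bigr)\lesssim\omega^2,
\end{equation}
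the last step by splitting the sum at $|l|=M_*$.
The same variance bound shows that $\EE[\|X_t\|^2]\lesssim1$.
Since $|\ee^{-\lambda_l\Delta_n}-\rho|\lesssim\lambda_l\Delta_n$ and
$\sum_l\lambda_l^{-2}<\infty$, \eqref{OU} gives
\begin{align*}
\EE\bigl[\|A_\theta^{-1}(X_{\widetilde t_i}-\rho X_{\widetilde t_{i-1}})\|^2\bigr]
&\le\sum_l\frac{(\ee^{-\lambda_l\Delta_n}-\rho)^2\,\EE[x_l(\widetilde t_{i-1})^2]
+\epsilon^2\mu_l^{-\alpha}\Delta_n}{\lambda_l^2}
\\
&\lesssim\frac1{n^2}+\frac{\epsilon^2}n.
\end{align*}
Inserting these bounds into \eqref{split} and summing over $i$, we obtain
\begin{equation*}
\sum_{i=1}^n\xi_{i-1}^2=\OO_\PP(n\omega^2+n\mathcal E^2),
\qquad
|R|^2=\OO_\PP\bigl(n\omega^2+(n^{-1}+\epsilon^2)\mathcal E^2\bigr).
\end{equation*}
By the definition of $\gamma$, these are $\OO_\PP(\gamma^2(n\land\epsilon^{-2}))$
and $\OO_\PP(\gamma^2/n)$, respectively. \qed

\end{document}
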